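\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\nw}{nw}
\DeclareMathOperator{\nl}{n\ell}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\FP}{FP}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Illegal moves on multi-type Galton-Watson trees]{Illegal moves in combinatorial games on multi-type Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two players move a token down a Galton-Watson tree with finitely many colours, one along monochromatic edges and the other along non-monochromatic edges. Podder showed that on bi-type binary trees draws occur in one degenerate case only, and proposed relaxing the games by allowing $k$ illegal moves in total. We prove that if every colour has at most two children on average, then draws require a degenerate set of colours, whatever the value of $k$. We then give two limits to this result, for the normal game with a large but fixed number of colours. With at most two children per vertex, the likely winner can be an arbitrarily prescribed function of $k$, for all $k$ beyond a constant. With at most three children per vertex and rational offspring probabilities, it is undecidable whether there is a $k$ for which draws have positive probability.
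\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the \emph{normal}, \emph{mis\`ere} and \emph{escape} games on rooted multi-type Galton-Watson (GW) trees, when the players may break the rules a bounded number of times. The strict games were introduced by Podder \cite{podder}. Two players take turns to move a token from a vertex to one of its children, and the colours of the two vertices determine which player may use the edge. In [\cite{podder}, \S1.5], understanding illegal moves is named as a main motivation for the model, and it is suggested that the players be allowed $k$ such moves between them. We ask how far the results of \cite{podder} extend to these relaxed games.

\subsection{The games without illegal moves}
On single-type GW trees, Holroyd and Martin \cite{holroyd_martin} expressed the outcome probabilities as extreme fixed points of increasing maps, and found phase transitions at which draws appear. The fixed point description is extended to multi-type trees in [\cite{podder}, Theorem 1.3], and continuity at laws without draws is studied in [\cite{podder}, Theorem 1.8].

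In the principal examples of \cite{podder}, one player owns the monochromatic edges and the other owns the rest. We use this rule throughout. When there are two colours and every vertex has $0$ or $2$ children, [\cite{podder}, Theorem 1.4] gives a $0$-$1$ law: there are no draws unless every vertex has exactly one child of each colour, and in that case a draw is certain.

\subsection{Related work and novelty of the results}
Later work on GW games includes Martin's study of Sprague-Grundy values \cite{martin} and the games on edge-weighted trees of Karmakar, Podder, Roy and Sadhukhan \cite{weighted}. We know of no earlier analysis of the games with illegal moves. The closest general results point towards tractability. The probability of a property recognized by a finite tree automaton can be computed, by Michalewski and Mio \cite{michalewski_mio} for game automata and by Niwi\'nski, Parys and Skrzypczak \cite{nps} in general, and this covers any one value of $k$. Our results concern all $k$ at once. The existence of draws is read off from the supports of the offspring laws when vertices have at most two children, and it is undecidable when they may have three. Among deterministic games, a single pass is known to complicate Nim considerably \cite{pass}, and heap games give rise to undecidable problems \cite{larsson_wastlund}.

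Our constructions borrow several classical ideas. Smale \cite{smale} showed that arbitrary dynamics can live on an unordered invariant set of an order-preserving system. We remove negations by von Neumann's double line trick \cite{von_neumann}, sharpen probabilities as Moore and Shannon did \cite{moore_shannon}, and run Conway's iterations \cite{conway} on two counters in the manner of Minsky \cite{minsky}. Simulation of machines by real maps is well established \cite{moore, gcb}, and positivity for orbits of polynomial maps was recently shown to be undecidable \cite{positivity}. We claim no novelty for that principle.

The work lies in realizing such dynamics with so few children under the monochromatic rule, and there are two difficulties. First, the colours that act as exact gates all start in their lowest state, from which a monotone circuit would simply converge. Lemmas~\ref{lem:window} and \ref{lem:iteration} move the circuit exactly onto an unordered invariant set, at the cost of a decaying error. Second, a draw needs both kinds of edge, and each kind offers an illegal move to the other player. In \S\ref{subsec:gadget} we make these moves useless, with high probability, at one chosen value of $k$.

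\subsection{Main definitions and illustrative examples}
A \emph{law} $\bm{\chi} = (\chi_{j} : j \in [m])$ consists of probability distributions on $\mathbb{N}_{0}^{m}$. A vertex of colour $j$ has, independently of all else, $X_{i}$ children of colour $i$, where $(X_{1}, \ldots, X_{m}) \sim \chi_{j}$. Both players see the whole tree, and the token starts at the root.

\begin{defn}
A move from a vertex to a child of the same colour is \emph{legal} for P1 and \emph{illegal} for P2. A move to a child of another colour is legal for P2 and illegal for P1. In the game with \emph{budget} $k \in \mathbb{N}_{0}$, legal moves are always available, and illegal moves are available as long as the two players together have made fewer than $k$ of them. The players alternate, and must move if they can.

A player with no available move loses the normal game and wins the mis\`ere game. These games are \emph{drawn} if neither player has a winning strategy. In the escape game, P1 (Stopper) wins if play ends, and P2 (Escaper) wins otherwise.
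\end{defn}

Budget $0$ gives the games of \cite{podder}. As examples, P1 wins the normal game on an infinite monochromatic ray for every budget, since P2 eventually exhausts it. On a ray of alternating colours P2 wins. Now attach an alternating ray, in two further colours, to each vertex of a monochromatic ray independently with probability $1-c$. If P1 starts, she wins with probability $c^{k+1}$, because P2 has $k+1$ chances to leave the monochromatic ray.

We call a non-empty set $B$ of colours \emph{balanced} if a vertex with colour in $B$ almost surely has exactly two children, one of its own colour and one of another colour in $B$. For $m = 2$ this is the exceptional case of [\cite{podder}, Theorem 1.4].

\subsection{Notation}
We write $\nw^{[k]}_{i,j}$, $\nl^{[k]}_{i,j}$ and $\nd^{[k]}_{i,j}$ for the probabilities that P$i$ wins, loses and draws the normal game with budget $k$, when she moves first and the root has colour $j$. Expectation under $\chi_{j}$ is $\E_{j}$. For a self-map $f$ of a cube, $\FP(f)$ is its set of fixed points, ordered coordinatewise. The $n$-th iterate of a map $f$ is $f^{(n)}$, and $\|\cdot\|$ is the maximum norm. For $x, y \in [0,1]$ we put
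\[
x \vee y = 1 - (1-x)(1-y).
\]
This operation is associative, and $\max\{x,y\} \le x \vee y \le x+y$.

\subsection{Main results and organization of the paper}
The first result extends [\cite{podder}, Theorem 1.4] to every budget and every number of colours.

\begin{theorem}\label{thm:main_1}
Suppose that $\E_{j}[X_{1} + \cdots + X_{m}] \le 2$ for each $j \in [m]$. The following hold for every budget and either first player.
\begin{enumerate}[(i)]
\item If the colour of the root lies in a balanced set, then almost surely the normal and mis\`ere games are drawn and Escaper wins the escape game.
\item If there is no balanced set, then almost surely neither the normal nor the mis\`ere game is drawn, and Stopper wins the escape game.
\end{enumerate}
\end{theorem}

In case (ii) each game has a winner. The next result shows that no pattern need govern who it is.

\begin{theorem}\label{thm:main_2}
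For every $\epsilon \in (0,1/4)$ there exist $m, k_{0} \in \mathbb{N}$ and $j \in [m]$ with the following property. For every sequence $\omega \in \{0,1\}^{\mathbb{N}_{0}}$ there is a law with $m$ colours, at most two children per vertex and no balanced set, such that for all $n \in \mathbb{N}_{0}$,
\[
\nw^{[k_{0}+n]}_{1,j} \ge 1-\epsilon \ \text{ if } \omega_{n} = 1, \qquad \nl^{[k_{0}+n]}_{1,j} \ge 1-\epsilon \ \text{ if } \omega_{n} = 0.
\]
\end{theorem}

For instance, P1 can be the overwhelming favourite at the prime budgets beyond $k_{0}$, and P2 at all other budgets beyond $k_{0}$. Our last result shows that once a third child is allowed, no effective criterion can replace Theorem~\ref{thm:main_1}.

\begin{theorem}\label{thm:main_3}
Let $H \subset \mathbb{N}$ be computably enumerable and let $\epsilon \in (0,1/4)$. There exist $m, L, N_{0} \in \mathbb{N}$ and laws $\bm{\chi}^{p}$, $p \in (0,1)$, with $m$ colours and at most three children per vertex, in which each offspring probability is $p$, $1-p$ or a rational constant, such that the following hold for $N \ge N_{0}$ and $p = 1 - (3L \cdot 2^{N})^{-1}$.
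\begin{enumerate}[(i)]
\item If $N \notin H$, then $\nd^{[k]}_{i,j} = 0$ for all $k$, $i$ and $j$.
\item If $N \in H$, then $\nd^{[k]}_{1,1} \ge 1-\epsilon$ for some $k$.
\end{enumerate}
In particular, there is a fixed $m$ for which no algorithm decides, given a rational law with $m$ colours and at most three children per vertex, whether $\nd^{[k]}_{i,j} > 0$ for some $k$, $i$ and $j$.
\end{theorem}

\begin{remark}
The laws of Theorem~\ref{thm:main_2} form an infinite bounded subset of a finite-dimensional space. So it contains arbitrarily close pairs of laws without draws whose winning probabilities differ by at least $1-2\epsilon$ at some budget. Thus the continuity in [\cite{podder}, Theorem 1.8] admits no modulus that is uniform over these laws and over $k$.

For each fixed $k$, the existence of draws is decidable, by Lemma~\ref{lem:recursion} and Tarski's decision procedure for the reals. Hence, when $H$ is not computable, the least budget with draws in Theorem~\ref{thm:main_3}(ii) is bounded by no computable function of $N$.
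\end{remark}

\begin{remark}
Theorems~\ref{thm:main_2} and \ref{thm:main_3} are proved for the normal game with a shared budget. The laws are reducible and finely tuned, and we have not tried to make $m$ small. We do not know whether anything similar happens with two colours, or with Poisson offspring.
\end{remark}

Theorem~\ref{thm:main_1} is proved in \S\ref{sec:main_1}. In \S\ref{sec:main_2} we show how the budget can serve as the time variable of a dynamical system, and deduce Theorem~\ref{thm:main_2}. Theorem~\ref{thm:main_3} is proved in \S\ref{sec:main_3}.

\section{Proof of Theorem~\ref{thm:main_1}}\label{sec:main_1}

Below a vertex whose colour lies in a balanced set, both players always have a legal move. No play ends, which gives (i).

For (ii), call a downward path \emph{alternating} if its edges are in turn monochromatic and non-monochromatic, beginning with a monochromatic edge. Let $Z_{n}$ count the alternating paths of length $2n$ from the root. Their endpoints form the $n$-th generation of a multi-type GW process. Let $a_{j}$ and $b_{j}$ be the mean numbers of children of a vertex of colour $j$ that have, respectively, colour $j$ and another colour. In the new process, an individual of colour $j$ has mean offspring $a_{j}b_{j} \le (a_{j}+b_{j})^{2}/4 \le 1$.

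Let $B$ be the set of colours from which the new process survives almost surely, and suppose $j \in B$. An individual of colour $j$ then has at least one offspring almost surely, hence exactly one, and the colour of this offspring lies in $B$. It follows that a vertex of colour $j$ almost surely has a child of colour $j$. It also almost surely has a child of another colour, for otherwise, with positive probability, none of its children of colour $j$ would have one. As $a_{j}+b_{j} \le 2$, it has exactly one child of each kind. Thus $B$ is balanced if it is non-empty, and so $B = \emptyset$.

There is therefore a $c > 0$ such that the extinction probability from every colour is at least $c$. Given the first $n$ generations, extinction has probability at least $c^{Z_{n}}$. The non-negative supermartingale $Z_{n}$ converges to a finite limit, so L\'evy's $0$-$1$ law shows that extinction is almost sure. Applying this to the subtree of every vertex, we see that the tree almost surely contains no infinite alternating path.

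An infinite play with finitely many illegal moves would end in such a path. So every play is finite, and Stopper wins. By K\"onig's lemma there are only finitely many plays, and backward induction gives a winner in the other two games. \qed

\section{Proof of Theorem~\ref{thm:main_2}}\label{sec:main_2}

\subsection{The recursions}
Put
\[
u_{k}(j) = \nw^{[k]}_{1,j}, \quad v_{k}(j) = \nl^{[k]}_{2,j}, \quad \bar{u}_{k}(j) = 1 - \nl^{[k]}_{1,j}, \quad \bar{v}_{k}(j) = 1 - \nw^{[k]}_{2,j}.
\]
The first two are probabilities that P1 wins, and the last two that she does not lose. The draw probabilities are $\bar{u}_{k} - u_{k}$ and $\bar{v}_{k} - v_{k}$. Set $u_{-1} = \bar{u}_{-1} \equiv 1$ and $v_{-1} = \bar{v}_{-1} \equiv 0$.

\begin{lemma}\label{lem:recursion}
For $k \ge 0$, given $(u_{k-1}, v_{k-1})$, the pair $(u_{k}, v_{k})$ is the least solution in $[0,1]^{2m}$ of
\begin{equation}\label{eq:recursion}
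\begin{aligned}
u_{k}(j) &= 1 - \E_{j}\Big[(1 - v_{k}(j))^{X_{j}} \prod_{i \ne j} (1 - v_{k-1}(i))^{X_{i}}\Big],\\
v_{k}(j) &= \E_{j}\Big[u_{k-1}(j)^{X_{j}} \prod_{i \ne j} u_{k}(i)^{X_{i}}\Big], \qquad j \in [m].
\end{aligned}
\end{equation}
Given $(\bar{u}_{k-1}, \bar{v}_{k-1})$, the pair $(\bar{u}_{k}, \bar{v}_{k})$ is the greatest solution of the same system with bars throughout.
\end{lemma}

\begin{proof}
The right sides of \eqref{eq:recursion} for budgets $0, \ldots, k$ define a continuous increasing self-map $\Psi$ of $[0,1]^{2m(k+1)}$. Conditioning on the children of the root shows that $\Psi^{(n)}(\mathbf{0})$ lists the probabilities that P1 can force a win in fewer than $n$ rounds, and $\Psi^{(n)}(\mathbf{1})$ the probabilities that P2 cannot. Every position has finitely many options, so a player who can win can do so in boundedly many rounds ([\cite{holroyd_martin}, Proposition 7]). Hence the unbarred quantities form $\min \FP(\Psi)$ and the barred ones form $\max \FP(\Psi)$. Replacing the coordinates of budget $k$ in either vector by another solution of their equations gives another fixed point of $\Psi$, and the lemma follows.
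\end{proof}

\subsection{Circuits}\label{subsec:circuits}
A \emph{circuit} is a finite set of \emph{wires}. Each wire $w$ carries a sequence $(w_{k})_{k \in \mathbb{Z}}$ that vanishes for $k < 0$ and obeys one of four rules:
\begin{align*}
&\text{coin: } w_{k} = c\,\ind{k \ge 1}, && \text{source: } w_{k} = c^{k+1}\ind{k \ge 0},\\
&\text{AND: } w_{k} = a_{k-1}b_{k-1}, && \text{OR: } w_{k} = a_{k-1} \vee b_{k-1}.
\end{align*}
Here $a$ and $b$ are wires of the circuit, and cycles are allowed. The numbers $c \in [0,1]$ are the \emph{biases} of the circuit, and the remaining data are its \emph{shape}.

\begin{lemma}\label{lem:circuit}
For every circuit there is a law with at most two children per vertex and no balanced set, in which each wire $w$ is a colour and $u_{k}(w) = \bar{u}_{k}(w) = w_{k}$ for $k \ge 0$. The set of colours depends only on the shape, and each offspring probability is $0$, $1$, $c$ or $1-c$ for a bias $c$.
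\end{lemma}

\begin{proof}
Let colour $\top$ have a single child $\top$, and let each of the colours $\bot$ and $\bot'$ have a single child of the other. By \eqref{eq:recursion}, $u_{k}(\top) = v_{k}(\top) = 1$ and $u_{k}(\bot) = v_{k}(\bot) = 0$ for $k \ge 0$. The wires reproduce as follows.
\begin{itemize}
\item A coin has one child, which is $\top$ with probability $c$ and $\bot$ otherwise. Then $u_{k}(w) = c\,\ind{k \ge 1}$.
\item A source has one child of its own colour and, with probability $1-c$, a second child $\bot$. Then $u_{k}(w) = v_{k}(w) = c\,u_{k-1}(w) = c^{k+1}$.
\item An AND wire has one child of a new colour, which has children $a$ and $b$. Then $u_{0}(w) = 0$, and $u_{k}(w) = u_{k-1}(a)u_{k-1}(b)$ for $k \ge 1$.
\item An OR wire has two children of new colours, whose only children are $a$ and $b$ respectively. Then $u_{0}(w) = 0$, and $u_{k}(w) = u_{k-1}(a) \vee u_{k-1}(b)$ for $k \ge 1$.
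\end{itemize}
Only a source can have children of both kinds, and its second child $\bot$ lies in no balanced set. So there is no balanced set, and $u_{k} = \bar{u}_{k}$ by Theorem~\ref{thm:main_1}.
\end{proof}

Call $(a_{k})_{k \in \mathbb{Z}}$ a \emph{signal} if, for some delay $d \ge 0$, some wire of some circuit carries $(a_{k-d})_{k}$. An OR with a coin of bias $0$ increases the delay by one. So finitely many signals can be given any sufficiently large common delay, and signals are closed under products, under $\vee$, and under shifts in both directions. The sequences
\begin{equation}\label{eq:basic}
c\,\ind{k \ge 0}, \qquad c^{k+1}\ind{k \ge 0}, \qquad (1 - c^{k+1})\ind{k \ge 0}
\end{equation}
are signals. The third is carried, with delay $2$, by a wire that is the OR of itself and a coin of bias $1-c$.

Signals are also closed under \emph{feedback}. Let $\mathbf{a}$ be a vector of signals, and let $\Theta(\mathbf{y}, \mathbf{a})$ be a vector of expressions, one for each coordinate of $\mathbf{y}$, built from the variables by binary products and $\vee$. Suppose these expressions have depth at most $L$, where $L \ge 1$. Then the solution of
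\begin{equation}\label{eq:feedback}
\mathbf{y}_{k} = \Theta(\mathbf{y}_{k-L}, \mathbf{a}_{k}), \qquad k \in \mathbb{Z},
\end{equation}
that vanishes for all sufficiently negative $k$ consists of signals. To see this, give the inputs a common delay $d$, pad each expression with delays until all its variables lie at depth $L$, and feed the output wires back to the variables $\mathbf{y}$. The output wires then carry $\mathbf{y}_{k-L-d}$.

\subsection{Iterating formulas}
A \emph{formula} is a function $[0,1]^{n} \to [0,1]$ built from the coordinates and from rational constants in $[0,1]$ by the operations $f \mapsto 1-f$ and $(f,g) \mapsto fg$. Formulas are polynomials, and they are closed under $\vee$ and under composition. Every Boolean function agrees on $\{0,1\}^{n}$ with a formula. We need the following form of amplification (compare \cite{moore_shannon}).

\begin{lemma}\label{lem:threshold}
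For $0 < a < b < 1$ and $\eta > 0$, there is a formula $T = T_{a,b,\eta}$ such that $T(x) \le \eta x^{2}$ on $[0,a]$ and $1 - T(x) \le \eta(1-x)$ on $[b,1]$.
\end{lemma}

\begin{proof}
Fix $c \in (a,b)$, and for $n \ge 2$ put $M = \lceil c^{-n} \rceil$ and $T(x) = 1 - (1-x^{n})^{M}$. Then $T(x) \le Ma^{n-2}x^{2}$ on $[0,a]$, and $1 - T(x) \le n(1-b^{n})^{M-1}(1-x)$ on $[b,1]$. Both coefficients tend to $0$ as $n \to \infty$.
\end{proof}

The next lemma supplies the signals with which a feedback loop is started.

\begin{lemma}\label{lem:window}
Let $L \in \mathbb{N}$, $\rho \in (0,1/2)$ and $c_{0}, \ldots, c_{L-1} \in [\rho, 1-\rho]$. There are signals $r$ and $r'$, vanishing for $k < 0$, such that
\begin{align*}
r_{k} &= c_{k}, & r'_{k} &\ge 1-\rho && \text{for } 0 \le k < L,\\
r_{k} &\le \rho^{k-L+1}, & r'_{k} &= 1 - r_{k} && \text{for } k \ge L.
\end{align*}
The shape of their circuit and the delays depend only on $L$ and $\rho$. The biases are continuous in $(c_{k})$, and are rational if the $c_{k}$ are.
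\end{lemma}

\begin{proof}
Fix an integer $M \ge L/\rho$. Combining $M^{3}$ copies of a source by $\vee$ gives the signal
\[
\gamma_{k} = \big(1 - (1 - M^{-2k-2})^{M^{3}}\big)\ind{k \ge 0}.
\]
We have $\gamma_{0} \ge 1 - e^{-M} \ge 1-\rho$, and $\gamma_{k} \le M^{1-2k} \le M^{-k}$ for $k \ge 1$. By \eqref{eq:basic}, the sequence $\gamma'_{k} = (1 - \gamma_{\max\{k,1\}})\ind{k \ge -L}$ is a signal too, since it is the $M^{3}$-th power of
\[
\big((1 - M^{-4})\ind{k \ge -L}\big) \vee \big((1 - M^{-2(k-1)})\ind{k \ge 2}\big).
\]
For constants $a_{0}, \ldots, a_{L-1} \in [0,1]$, define the signals
\[
r_{k} = \bigvee_{i=0}^{L-1} a_{i}\gamma_{k-i}, \qquad r'_{k} = \ind{k \ge 0} \prod_{i=0}^{L-1} \big((1-a_{i}) \vee \gamma'_{k-i}\big).
\]
For $k \ge 0$ we have $r'_{k} = \prod_{i} (1 - a_{i}\gamma_{\max\{k-i,1\}}) \ge 1 - L/M \ge 1-\rho$. For $k \ge L$ this product equals $1 - r_{k}$, and $r_{k} \le LM^{-(k-L+1)} \le \rho^{k-L+1}$.

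For $0 \le k < L$ we have $r_{k} = (a_{k}\gamma_{0}) \vee \zeta_{k}$, where $\zeta_{k} = \bigvee_{i<k} a_{i}\gamma_{k-i} \le \rho$. So $r_{k} = c_{k}$ if we successively choose
\[
a_{k} = \frac{c_{k} - \zeta_{k}}{(1 - \zeta_{k})\gamma_{0}}.
\]
This number lies in $[0,1]$ because $\zeta_{k} \le c_{k} \le \gamma_{0}$.
\end{proof}

\begin{lemma}\label{lem:iteration}
Let $F : [0,1]^{n} \times [0,1] \to [0,1]^{n}$ be a vector of formulas. There is an $L \in \mathbb{N}$ such that, for all $\rho \in (0,1/4)$, $p \in (0,1)$ and $\theta_{0}, \ldots, \theta_{L-1} \in [2\rho, 1-2\rho]^{n}$, there is a sequence $(\mathbf{x}_{k})_{k \ge 0}$ in $[0,1]^{n}$ with the following properties.
\begin{enumerate}[(i)]
\item $\mathbf{x}_{k} = \theta_{k}$ for $0 \le k < L$, and $\|\mathbf{x}_{k+L} - F(\mathbf{x}_{k}, p^{k+1})\| \le \rho^{k+1}$ for $k \ge 0$.
\item For every formula $f$, the sequence $f(\mathbf{x}_{k})\ind{k \ge 0}$ is a signal. The shape of its circuit and its delay depend only on $F$, $f$ and $\rho$.
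\item Apart from two biases $p$ and $1-p$, the biases do not depend on $p$. They are continuous in $\theta = (\theta_{k})$, and are rational if $\theta$ is. In particular, each $\mathbf{x}_{k}$ is continuous in $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give every variable $x$ a companion $x^{*}$. To each formula $f$ we associate two expressions $f^{+}$ and $f^{-}$ that use only products and $\vee$. For variables and constants put $(x^{+}, x^{-}) = (x, x^{*})$ and $(c^{+}, c^{-}) = (c, 1-c)$, and continue by
\[
(1-f)^{\pm} = f^{\mp}, \qquad (fg)^{+} = f^{+}g^{+}, \qquad (fg)^{-} = f^{-} \vee g^{-}.
\]
If $x^{*} = 1-x$ for every variable, then $f^{+} = f$ and $f^{-} = 1-f$.

For each $i \in [n]$, consider the equations
\begin{equation}\label{eq:rails}
x_{k,i} = \big((\ind{k \ge L}F_{i}^{+}) \vee s_{k,i}\big)\,r'_{k,i}, \qquad x^{*}_{k,i} = \big(\ind{k \ge L}F_{i}^{-}s'_{k,i}\big) \vee r_{k,i},
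\end{equation}
in which $F_{i}^{\pm}$ is evaluated at $(\mathbf{x}_{k-L}, p^{k-L+1})$ with companions $(\mathbf{x}^{*}_{k-L}, 1 - p^{k-L+1})$. The constants, the indicator and the terms involving $p$ are supplied by shifts of \eqref{eq:basic}. When these and $r, r', s, s'$ are regarded as inputs, the depth of \eqref{eq:rails} depends only on $F$. Let $L$ be this depth.

Take $(r_{\cdot,i}, r'_{\cdot,i})$ from Lemma~\ref{lem:window} with prescribed values $1 - \theta_{k,i}$. Then take $(s_{\cdot,i}, s'_{\cdot,i})$ from the same lemma with prescribed values $\theta_{k,i}/r'_{k,i}$. The latter lie in $[\rho, 1-\rho]$, because $(1-2\rho)/(1-\rho) \le 1-\rho$. Now \eqref{eq:rails} has the form \eqref{eq:feedback}, so it defines signals, and these vanish for $k < 0$.

For $0 \le k < L$ we get $x_{k,i} = \theta_{k,i}$ and $x^{*}_{k,i} = 1 - \theta_{k,i}$. Let $k \ge L$, and suppose that $\mathbf{x}^{*}_{k-L} = \mathbf{1} - \mathbf{x}_{k-L}$. Omitting indices, we have $r' = 1-r$ and $s' = 1-s$, and therefore
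\[
x = (F \vee s)(1-r), \qquad x^{*} = \big((1-F)(1-s)\big) \vee r = 1-x.
\]
So $\mathbf{x}^{*}_{k} = \mathbf{1} - \mathbf{x}_{k}$ for all $k \ge 0$. Since $F - r \le x \le F + s$, we obtain (i). The signal in (ii) is $f^{+}(\mathbf{x}_{k}, \mathbf{x}^{*}_{k})$, and (iii) follows from Lemma~\ref{lem:window}.
\end{proof}

\subsection{Prescribing the winner}
Let $I_{0} = [1/5, 2/5]$ and $I_{1} = [3/5, 4/5]$. The formula
\[
F(x) = T_{4/25,\,6/25,\,1/10}\big(x(1-x)\big)
\]
is at most $1/10$ at $x = 1/5$ and $x = 4/5$, and at least $9/10$ at $x = 2/5$ and $x = 3/5$. Apply Lemma~\ref{lem:iteration} to it with $n = 1$, $\rho = 1/20$ and $p = 1/2$ (the second argument of $F$ is unused). Given $\omega$, let $\theta$ range over the box $Q = \prod_{k<L} I_{\omega_{k}}$. We claim that for some $\theta \in Q$ we have $x_{k} \in I_{\omega_{k}}$ for all $k$.

The errors $e_{k}(\theta) = x_{k+L} - F(x_{k})$ are continuous on $Q$, and $|e_{k}| \le 1/20$. Define continuous functions $y_{k}$ on $Q$ as follows: $y_{k} = \theta_{k}$ for $k < L$, and $y_{k+L}$ is the point of $I_{\omega_{k+L}}$ nearest to $F(y_{k}) + e_{k}(\theta)$. When $y_{k}$ is one endpoint of $I_{\omega_{k}}$, this last quantity is below $1/5$, and when $y_{k}$ is the other, it is above $4/5$. So the endpoints of $I_{\omega_{k}}$ are sent to those of $I_{\omega_{k+L}}$ by a bijection that does not depend on $\theta$.

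Fix $t \in \mathbb{N}$. For each $i < L$, the difference between $y_{i+tL}$ and the midpoint of $I_{\omega_{i+tL}}$ has constant and opposite signs on the two faces of $Q$ orthogonal to the $i$-th axis. By the Poincar\'e-Miranda theorem (see \cite{kulpa}), $L$ continuous functions with this property have a common zero. At such a zero, no $y_{k}$ with $k < (t+1)L$ is an endpoint. Taking nearest points has then had no effect, and $x_{k} = y_{k} \in I_{\omega_{k}}$ for all these $k$. The claim follows from the compactness of $Q$ as $t \to \infty$.

Finally, let $f = T_{2/5,\,3/5,\,\epsilon}$. Some wire $j$ carries $f(x_{k})\ind{k \ge 0}$ with a delay $k_{0}$, and neither $k_{0}$ nor the shape of the circuit depends on $\omega$. Since $|f(x_{k}) - \omega_{k}| \le \epsilon$, Lemma~\ref{lem:circuit} completes the proof of Theorem~\ref{thm:main_2}. \qed

\section{Proof of Theorem~\ref{thm:main_3}}\label{sec:main_3}

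We first build a circuit that emits one pulse if $N \in H$, and none otherwise. We then add six colours with three children each, on which a pulse produces a draw.

\subsection{A machine with two counters}
We use Conway's theorem \cite{conway} (see also the survey \cite{lagarias}), applied to the partial function that is $0$ on $H$ and undefined elsewhere. It provides $P \in \mathbb{N}$ and $g : \mathbb{N} \to \mathbb{N}$ such that $g(n)/n$ depends only on $n$ modulo $P$, and
\begin{equation}\label{eq:conway}
N \in H \iff g^{(s)}(2^{N}) = 1 \text{ for some } s \ge 1.
\end{equation}
As $g(n+P) - g(n)$ is an integer, we may write $g(n) = b_{n \bmod P}\,n/P$ with $b_{0}, \ldots, b_{P-1} \in \mathbb{N}$.

Our machine has a finite control and two counters $n_{1}$ and $n_{2}$. It runs forever, in \emph{cycles}. A cycle of value $n \ge 1$ starts at $(n_{1}, n_{2}) = (n, 0)$ and has two \emph{phases} of $n+1$ steps each.
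\begin{enumerate}[(A)]
\item While $n_{1} > 0$, each step lowers $n_{1}$ and raises $n_{2}$ by one. In this way the control learns $n \bmod P$ and whether $n = 1$. The last step, at which $n_{1} = 0$, selects an integer $b$. If the machine is \emph{loading}, it reads an input bit. On reading $1$ it selects $b = 2P$, and on reading $0$ it selects $b = b_{n \bmod P}$ and stops loading for good. If the machine had already stopped loading, it selects $b = b_{n \bmod P}$ and, in case $n = 1$, raises a \emph{flag} that is never lowered.
\item While $n_{2} > 0$, each step lowers $n_{2}$ by one and adds to $n_{1}$, so that $n_{1} = \lfloor ib/P \rfloor$ after $i$ steps. For this the control stores $b$ and $ib \bmod P$. The last step, at which $n_{2} = 0$, returns the control to phase (A).
\end{enumerate}
At time $0$ the machine is loading and begins a cycle of value $1$. Its input is $N$ ones followed by a zero. The cycles then have values $1, 2, \ldots, 2^{N}, g(2^{N}), \ldots$, and the bits are read at times
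\[
t_{i} = 3 \cdot 2^{i} + 2i - 2, \qquad 0 \le i \le N.
\]
By \eqref{eq:conway}, the flag is raised at some time if and only if $N \in H$.

Let $B = \max\{2, b_{0}, \ldots, b_{P-1}\}$, so that a step changes each counter by an integer in $[-1, B]$. Put
\[
w_{t} = 2^{-n_{1}(t)} + 2^{-n_{2}(t)}.
\]
Then $w_{t+1} \ge 2^{-B}w_{t}$ and $n_{i}(t) \le 1 + Bt$. During a phase, one counter takes each value at most once and the other at most $P$ times, so the sum of $w_{t}$ over the phase is at most $2 + 2P$. Moreover, each counter vanishes at some time in every phase. Hence
\begin{equation}\label{eq:summable}
n_{i}(t) > 0 \text{ for all } t \in (s, s'] \implies \sum_{t=s}^{s'} w_{t} \le 4 + 4P,
\end{equation}
since $[s, s']$ then meets at most two phases. This bound will keep errors from accumulating.

\subsection{Simulating the machine by formulas}
Encode the control by $\mathbf{z} \in \{0,1\}^{\ell}$, where $z_{1}$ is the flag, and $z_{2} = 1$ exactly when the machine is loading and in phase (A). Let $\iota = 1$ at the steps where a $1$ is read, and $\iota = 0$ at all other steps. The action of the machine is determined by
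\[
\mathbf{Z} = \big(\mathbf{z}, \ind{n_{1} = 0}, \ind{n_{2} = 0}, \iota\big).
\]
Fix formulas $A_{j}$ and $D_{i,a}$ such that $A_{j}(\mathbf{Z})$ is the next value of $z_{j}$, and $D_{i,a}(\mathbf{Z})$ is the indicator that $n_{i}$ is about to change by $a$. They depend only on $g$.

Let $\delta > 0$ be a small rational number. We represent $n_{i}$ by a number $x_{i}$ close to $\delta 2^{-n_{i}}$, and $\mathbf{z}$ by a nearby vector $\mathbf{y}$. Put $T = T_{2\delta/3,\,3\delta/4,\,\delta}$ and $R = T_{2/5,\,3/5,\,\delta}$. Put $\mu_{-1}(x) = x \vee x$, and $\mu_{a}(x) = 2^{-a}x$ for $a \ge 0$. Given $(x_{1}, x_{2}, \mathbf{y})$ and an input $\xi \in [0,1]$, let
\[
\tau_{i} = T(x_{i}), \qquad \mathbf{Y} = \big(\mathbf{y}, \tau_{1}, \tau_{2}, y_{2}\tau_{1}R(\xi)\big), \qquad \hat{x}_{i} = (\delta\tau_{i}) \vee \big((1-\tau_{i})x_{i}\big).
\]
Thus $\tau_{i}$ tests whether a counter is zero, and $\hat{x}_{i}$ refreshes the counter if it is. Define the vector of formulas $F(x_{1}, x_{2}, \mathbf{y}, \xi) = (x'_{1}, x'_{2}, \mathbf{y}')$ by
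\[
x'_{i} = \bigvee_{a=-1}^{B} D_{i,a}(\mathbf{Y})\,\mu_{a}(\hat{x}_{i}), \qquad y'_{j} = R(A_{j}(\mathbf{Y})).
\]
Finally, set $\rho = \delta^{2}4^{-B}$.

\begin{lemma}\label{lem:simulation}
The following holds if $\delta$ is small enough in terms of $g$. Let $\xi_{t} \in [0,1]$ satisfy $\xi_{t_{i}} \ge 3/5$ for $i < N$ and $\xi_{t_{N}} \le 2/5$. Let $\mathbf{x}(t) = (x_{1}(t), x_{2}(t), \mathbf{y}(t)) \in [0,1]^{\ell+2}$ satisfy $x_{1}(0) = \delta/2$, $x_{2}(0) = \delta$, $\|\mathbf{y}(0) - \mathbf{z}(0)\| \le \delta$ and
\[
\|\mathbf{x}(t+1) - F(\mathbf{x}(t), \xi_{t})\| \le \rho^{t+1} \quad \text{for all } t \ge 0.
\]
Then $\|\mathbf{y}(t) - \mathbf{z}(t)\| \le 2\delta$ for all $t$.
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $g$. Let $\lambda_{i}(t) = |\log(2^{n_{i}(t)}x_{i}(t)/\delta)|$. Since $w_{t} \le 2$, it suffices to prove by induction that
\begin{equation}\label{eq:invariant}
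\|\mathbf{y}(t) - \mathbf{z}(t)\| \le \delta w_{t}, \qquad \lambda_{1}(t), \lambda_{2}(t) \le 1/5.
\end{equation}
This holds at time $0$. Assume that it holds up to time $t$, and omit the argument $t$. Note that $x_{i} \le 2\delta w_{t}$. Also, as $B \ge 2$,
\begin{equation}\label{eq:noise}
\rho^{t+1} \le \delta^{2}4^{-B(t+1)} \le \delta^{2}w_{t}2^{-n_{i}(t+1)}.
\end{equation}

\emph{The tests.} If $n_{i} = 0$, then $w_{t} \ge 1$ and $x_{i} \ge e^{-1/5}\delta \ge 3\delta/4$. So $1 - \tau_{i} \le \delta$ and $\hat{x}_{i} = \delta(1 + O(\delta w_{t}))$. If $n_{i} > 0$, then $x_{i} \le e^{1/5}\delta/2 \le 2\delta/3$. So $\tau_{i} \le \delta x_{i}^{2}$ and $\hat{x}_{i} = x_{i}(1 + O(\delta w_{t}))$. In both cases $|\tau_{i} - \ind{n_{i} = 0}| \le \delta w_{t}$.

If $z_{2} = 0$ or $n_{1} > 0$, then $\iota = 0$ and $y_{2}\tau_{1}R(\xi) \le \delta w_{t}$. Otherwise $t$ is one of $t_{0}, \ldots, t_{N}$. In that case $w_{t} \ge 1$ and $|R(\xi) - \iota| \le \delta$, while $y_{2}$ and $\tau_{1}$ are within $\delta w_{t}$ of $1$. Altogether $\|\mathbf{Y} - \mathbf{Z}\| \le 3\delta w_{t}$. The formulas $A_{j}$ and $D_{i,a}$ are fixed polynomials, so their values at $\mathbf{Y}$ are within $O(\delta w_{t})$ of the correct bits.

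\emph{The control.} For small $\delta$, applying $R$ to $A_{j}(\mathbf{Y})$ multiplies its distance from the correct bit by at most $\delta$. Together with \eqref{eq:noise}, this gives $\|\mathbf{y}(t+1) - \mathbf{z}(t+1)\| = O(\delta^{2}w_{t})$. This is at most $\delta w_{t+1}$ for small $\delta$, because $w_{t+1} \ge 2^{-B}w_{t}$.

\emph{The counters.} For every $a$ we have $\mu_{a}(x) \le 2x$ and $\mu_{a}(x) = 2^{-a}x(1 + O(x))$. The expression defining $x'_{i}$ lies between any one of its terms and the sum of all of them. Therefore
\[
x'_{i} = 2^{n_{i}(t) - n_{i}(t+1)}\,\hat{x}_{i}\,(1 + O(\delta w_{t})).
\]
In particular $x'_{i} \ge \delta 2^{-n_{i}(t+1)-1}$ for small $\delta$, and \eqref{eq:noise} gives $x_{i}(t+1) = x'_{i}(1 + O(\delta w_{t}))$. Our two estimates of $\hat{x}_{i}$ now yield
\[
\lambda_{i}(t+1) \le \lambda_{i}(t)\ind{n_{i}(t) > 0} + C\delta w_{t},
\]
with $C$ depending only on $g$. The same inequality holds at all earlier times. Sum it from the last time $s \le t$ at which $n_{i}(s) = 0$, or from $s = 0$ if there is none, noting that $\lambda_{i}(0) = 0$. By \eqref{eq:summable}, $\lambda_{i}(t+1) \le C\delta(4 + 4P)$, which is at most $1/5$ for small $\delta$. This proves \eqref{eq:invariant}.
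\end{proof}

Apply Lemma~\ref{lem:iteration} to $F$ and $\rho$, which fixes $L$. Take every $\theta_{k}$ equal to $(\delta/2, \delta, \mathbf{y}(0))$, where $y_{j}(0)$ is $\delta$ or $1-\delta$ according as $z_{j}(0)$ is $0$ or $1$. All biases other than $p$ and $1-p$ are then rational constants.

For $0 \le i < L$, the subsequence $(\mathbf{x}_{i+tL})_{t}$ is driven by the inputs $\xi_{t} = p^{i+tL+1}$, which decrease in $t$, and its errors are at most $\rho^{t+1}$. If $p = 1 - (3L \cdot 2^{N})^{-1}$, then as $N \to \infty$,
\[
\xi_{t_{N-1}} \to e^{-1/2} > 3/5, \qquad \xi_{t_{N}} \to e^{-1} < 2/5.
\]
So there is an $N_{0}$ such that Lemma~\ref{lem:simulation} applies to all $L$ subsequences whenever $N \ge N_{0}$. Fix such $N$ and $p$ from now on.

Let $h_{k}$ be the coordinate $y_{1}$ of $\mathbf{x}_{k}$. Then $|h_{k} - \ind{k \ge \kappa}| \le 2\delta$ for all $k \ge 0$, where $\kappa \ge 1$ is $L$ times the first time at which the flag is up, and $\kappa = \infty$ if $N \notin H$. The sequence $\pi_{k} = h_{k}(1 - h_{k-1})\ind{k \ge 1}$ is a signal, and
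\begin{equation}\label{eq:pulse}
|\pi_{k} - \ind{k = \kappa}| \le 4\delta \quad \text{for all } k \in \mathbb{Z}.
\end{equation}

\subsection{Turning the pulse into a draw}\label{subsec:gadget}
Define the signals
\[
\alpha_{k} = \pi_{k-3} \vee \pi_{k-5}, \qquad \beta_{k} = \pi_{k-2} \vee \pi_{k-3} \vee \pi_{k-4}.
\]
After delaying $\pi$ by a constant and increasing $\kappa$ accordingly, we may assume that the circuit has wires $a$ and $b$ with $a_{k-1} = \alpha_{k}$ and $b_{k-2} = \beta_{k}$ for all $k$. Take the law that Lemma~\ref{lem:circuit} assigns to this circuit, and add four colours with the following deterministic offspring:
\[
c_{0} \to (c_{1}, c_{2}), \qquad c_{1} \to (a, \top), \qquad c_{2} \to (c_{3}, \bot), \qquad c_{3} \to (b).
\]
By Theorem~\ref{thm:main_1} there are still no draws. For $k \ge 0$, \eqref{eq:recursion} gives $v_{k}(c_{1}) = a_{k}$, $u_{k}(c_{1}) = \ind{k \ge 1}$, $v_{k}(c_{2}) = 0$ and $u_{k}(c_{2}) = b_{k-1}$. Hence
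\[
u_{k}(c_{0}) = \alpha_{k}, \qquad v_{k-1}(c_{0}) = \beta_{k} \qquad \text{for } k \ge 0.
\]

To complete $\bm{\chi}^{p}$, add six new colours $1, \ldots, 6$, read modulo $6$, with deterministic offspring
\[
1 \to (1, 1, 2), \qquad 4 \to (4, 5, 5), \qquad j \to (j, j+1, c_{0}) \ \text{ for } j \in J = \{2, 3, 5, 6\}.
\]
These colours never occur below the earlier ones. For them, \eqref{eq:recursion} reads
\begin{equation}\label{eq:six}
\begin{aligned}
u_{k}(1) &= v_{k}(1) \vee v_{k}(1) \vee v_{k-1}(2), & v_{k}(1) &= u_{k-1}(1)^{2}u_{k}(2),\\
u_{k}(4) &= v_{k}(4) \vee v_{k-1}(5) \vee v_{k-1}(5), & v_{k}(4) &= u_{k-1}(4)u_{k}(5)^{2},\\
u_{k}(j) &= v_{k}(j) \vee v_{k-1}(j+1) \vee \beta_{k}, & v_{k}(j) &= u_{k-1}(j)u_{k}(j+1)\alpha_{k},
\end{aligned}
\end{equation}
where $j \in J$. Put $x = u_{k}(1)$ and substitute through the colours $6, 5, \ldots, 1$ in turn. This reduces \eqref{eq:six} to one equation $x = \Phi_{k}(x)$, where $\Phi_{k}$ is an increasing polynomial self-map of $[0,1]$. Its coefficients involve $\alpha_{k}$, $\beta_{k}$ and the values at budget $k-1$. Let $\bar{\Phi}_{k}$ be the same polynomial formed from the barred values. By Lemma~\ref{lem:recursion},
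\begin{equation}\label{eq:extreme}
u_{k}(1) = \min \FP(\Phi_{k}), \qquad \bar{u}_{k}(1) = \max \FP(\bar{\Phi}_{k}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main_3}]
We choose $\delta \le 1/16$ small enough for Lemma~\ref{lem:simulation}, and small in terms of $\epsilon$ as required below.

Proof of (i). If $N \notin H$, then $\alpha_{k} \le 8\delta \le 1/2$ for all $k$, by \eqref{eq:pulse}. In the chain rule for $\Phi_{k}$, each of the colours $1$ and $4$ contributes a factor of at most $2$, and each colour in $J$ a factor of at most $\alpha_{k}$. So $\Phi_{k}' \le 4\alpha_{k}^{4} < 1$, and \eqref{eq:six} has a unique solution. By induction on $k$, the barred and unbarred values agree, and all draw probabilities vanish.

Proof of (ii). Let $N \in H$, so that $\kappa < \infty$. Write $\approx$ for equality up to an absolute constant times $\delta$. By \eqref{eq:pulse}, the signals take the following values in this sense:
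\[
\begin{array}{c|cccccc}
k & \kappa & \kappa+1 & \kappa+2 & \kappa+3 & \kappa+4 & \kappa+5\\ \hline
\alpha_{k} & 0 & 0 & 0 & 1 & 0 & 1\\
\beta_{k} & 0 & 0 & 1 & 1 & 1 & 0
\end{array}
\]
The deductions below use only \eqref{eq:six}, so they hold for the barred values as well.
\begin{enumerate}[(a)]
\item For $j \in J$, the table gives $v_{k}(j) \approx 0$ at $k = \kappa, \kappa+1, \kappa+2, \kappa+4$, and $u_{k}(j) \approx 1$ at $k = \kappa+2, \kappa+3, \kappa+4$.
\item Let $i \in \{1, 4\}$, so that $i+1$ and $i+2$ lie in $J$. By (a) and the table, $u_{\kappa+1}(i+1) \approx 0$ and $v_{\kappa+3}(i+1) \approx 1$.
\item For $i \in \{1, 4\}$ and every $k$, we have
\begin{gather*}
v_{k}(i) \le \min\{u_{k-1}(i), u_{k}(i+1)\},\\
v_{k-1}(i+1) \le u_{k}(i) \le 2v_{k}(i) + 2v_{k-1}(i+1).
\end{gather*}
Using (a) and (b), we find successively that $v_{\kappa+1}(i)$, $u_{\kappa+1}(i)$, $v_{\kappa+2}(i)$, $u_{\kappa+2}(i)$, $v_{\kappa+3}(i)$, $u_{\kappa+3}(i)$ and $v_{\kappa+4}(i)$ are all $\approx 0$. Finally, $u_{\kappa+4}(i) \ge v_{\kappa+3}(i+1) \approx 1$.
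\end{enumerate}
Thus $u_{\kappa+4}(j) \approx 1$ and $v_{\kappa+4}(j) \approx 0$ for all six colours. In words, at budget $\kappa+4$ the player to move very probably wins, so at budget $\kappa+5$ an illegal move very probably loses.

Substituting these values and $(\alpha_{\kappa+5}, \beta_{\kappa+5}) \approx (1, 0)$ in \eqref{eq:six}, we obtain, uniformly on $[0,1]$,
\[
\Phi_{\kappa+5}(x) \approx \varphi(x) \quad \text{and} \quad \bar{\Phi}_{\kappa+5}(x) \approx \varphi(x), \quad \text{where } \varphi(x) = 1 - (1-x^{2})^{2}.
\]
As $\epsilon < 1/4$, we have $\varphi(\epsilon/2) \le \epsilon^{2}/2 \le \epsilon/4$ and $\varphi(1 - \epsilon/2) \ge 1 - \epsilon^{2} \ge 1 - \epsilon/4$. If $\delta$ is a sufficiently small multiple of $\epsilon$ or less, then $\Phi_{\kappa+5}(\epsilon/2) \le \epsilon/2$ and $\bar{\Phi}_{\kappa+5}(1 - \epsilon/2) \ge 1 - \epsilon/2$. So $\Phi_{\kappa+5}$ has a fixed point in $[0, \epsilon/2]$, and $\bar{\Phi}_{\kappa+5}$ has one in $[1 - \epsilon/2, 1]$. By \eqref{eq:extreme},
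\[
\nd^{[\kappa+5]}_{1,1} = \bar{u}_{\kappa+5}(1) - u_{\kappa+5}(1) \ge 1 - \epsilon.
\]

For the last assertion, take $H$ to be non-computable. The family $\bm{\chi}^{p}$ does not depend on $N$, and the rational number $p$ is computable from $N$. An algorithm for the existence of draws would therefore decide whether $N \in H$ for all $N \ge N_{0}$, which is impossible.
\end{proof}

\end{document}
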